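\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{prbm}{Problem}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}
\newcommand{\xs}{x_{\star}}
\newcommand{\dxs}{\dot{x}_{\star}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE \bf Linear, Cubic, or Exact: The Optimal Accuracy of Orbital Stabilization by Fixed-Amplitude Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spikes of a fixed amplitude $a$ are known to stabilize the transverse linearization of a robot's periodic orbit with accuracy $O(a)$. We study how far this can be improved, by any firing rule, for an unstable orbit of a nonlinear single-input robot. If the phase is a function of the configuration and the input vector does not vanish, the order $a$ cannot be improved. If the robot turns back at a configuration where it could be held at rest, one spike per period gives accuracy $O(a^3)$. If a spike maps some point of the orbit onto the orbit, then $n-1$ identical spikes, where $n$ is the state dimension, give exact finite-time orbital stabilization; without such a point, exact stabilization is impossible. Both constructions are local and assume a Kalman rank condition. For a nonvanishing input vector and under controllability conditions, we also determine the optimal coefficients of $a$ (for analytic robots) and of $a^3$ within a factor of two. All three cases occur on the inertia wheel pendulum.
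\end{abstract}

\section{INTRODUCTION}

A spiking controller acts through impulses of one fixed amplitude and chooses only their signs and times. Such controllers have been designed for linear plants by emulation~\cite{petri} and by greedy rules~\cite{agliati}, and recently for nonlinear plants~\cite{eilers,meskin}. The available guarantees are of the practical type: the state stays in a neighborhood whose size is set by the size of a spike. For an equilibrium, this limitation is regarded as inherent~\cite{eilers,meskin}.

Surov and Sumenkov~\cite{source} brought spiking control to periodic orbits of underactuated robots, and raised the question of what it can achieve in principle. Assuming that the phase along the orbit depends on the configuration only, they reduce the problem to a hybrid periodic linear system. For that system, a greedy Lyapunov-based rule has an ultimate bound proportional to the amplitude $a$. No lower bound is given.

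Exact stabilization of an orbit by intermittent actions is well known when the size of the action can be adjusted, as in chaos control~\cite{ogy} and in impulse controlled Poincar\'e maps~\cite{kant}. Pulses and impacts can also sustain stable cycles of which they are a part~\cite{wu,clark}. Here the amplitude is fixed, and the prescribed orbit contains no spikes.

This paper shows that an orbit differs from an equilibrium because a spike can move the state \emph{along} it. The relevant quantity is the distance $\Delta(a)$ between the orbit and its image under one spike. For an unstable orbit, $\Delta(a)$ bounds the accuracy of every firing rule from below (Theorem~\ref{thm:lower}). Under the rank conditions stated below, we complement this bound in three cases. In the first two, $a$ is small and the input vector does not vanish.
\begin{itemize}
\item If the input vector is nowhere tangent to the orbit, as in the setting of~\cite{source}, and the data are analytic, the optimal accuracy lies between $\beta a/2$ and $\beta a$ to leading order (Theorem~\ref{thm:small}).
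\item If it is tangent somewhere, the optimal accuracy lies between $\kappa a^3/2$ and $\kappa a^3$ up to $O(a^4)$. One spike per period achieves $O(a^3)$ (Theorems~\ref{thm:small} and~\ref{thm:once}).
\item If $\Delta(a)=0$, the orbit can be made Lyapunov stable and reached in finite time, with the least possible number of spikes (Theorem~\ref{thm:exact}).
\end{itemize}
The constants $\beta$ and $\kappa$ are explicit and do not depend on how unstable the orbit is. For oscillations with two degrees of freedom, the last two cases arise at the points where the path fails to be a regular virtual holonomic constraint~\cite{maggiore,surov18,surov25}. These singularities obstruct the constraint-based design, but they are favorable for spiking control. To our knowledge, the cubic and exact cases have not been observed before.

Section~II defines the optimal accuracy. Section~III proves the bounds. Section~IV gives examples, including one in which every tuning of the greedy rule misses the optimum by an arbitrarily large factor. Section~V lists what remains open.

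\section{Problem Statement}

Consider a robot $M(q)\ddot q=N(q,\dot q)+F(q)u$ with a scalar input. With $x=(q;\dot q)\in\mathbb{R}^n$ and $b:=M^{-1}F$, its equations are
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad g(x)=\big(0;\,b(q)\big).
\end{equation}
All data are $C^\infty$, distances are Euclidean, and angles may be taken modulo their periods. Let $(\xs,u_\star)$ be a nonconstant periodic solution with least period $T$ and orbit $\Gamma$. We write $d(x):=\dist(x,\Gamma)$ and $U_\rho:=\{x\mid d(x)<\rho\}$.

The input has the form
\begin{equation}\label{eq:input}
u=u_0(x)+a\sum_k s_k\,\delta(t-t_k),\qquad s_k=\pm1,
\end{equation}
where $a>0$. The nominal input $u_0$ is a given smooth function with $u_0(\xs(t))=u_\star(t)$. In~\cite{source} it is $u_\star(\pi(q))$, where $\tau=\pi(q)$ is the phase.\footnote{In~\cite{source} the Dirac delta is taken in $\tau$. We take it in $t$, which makes sense for every orbit. The two jump maps agree on $\Gamma$ and lead to the same hybrid linear model.} Between spikes the state follows the flow $\varphi_t$ of $X:=f+gu_0$, which we call the free motion. Thus $\dxs\neq0$ and $\Gamma$ is an embedded circle. A spike of signed amplitude $m$ acts by
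\[
S_m(x):=x+m\,g(x),\qquad S_m\circ S_{m'}=S_{m+m'}.
\]

A \emph{firing rule} assigns to each initial state near $\Gamma$ a spike train, finite on bounded intervals, for which the solution exists for all $t\geq0$. This covers deterministic feedback laws with any initialized internal state. The states before and after each spike belong to the solution.

\begin{defn}\label{def:acc}
A firing rule has \emph{accuracy} $\rho$ if all solutions starting in some tube $U_\delta$, $\delta>0$, remain in $U_\rho$. The \emph{optimal accuracy} $\rho^*(a)$ is the infimum of such $\rho$ over all firing rules of amplitude $a$.
\end{defn}

A rule has accuracy $\rho$ exactly when it provides local practical orbital stability with practical accuracy $\rho$ in the sense of~\cite[Definition~1]{source}.

If $\Gamma$ is stable under the free motion, no spikes are needed. We therefore assume throughout that it is \emph{unstable}: for some $\rho_0>0$, there are free solutions that start arbitrarily close to $\Gamma$ and leave $U_{\rho_0}$.

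\begin{prbm}
Determine the order of $\rho^*(a)$ as $a\to0$, and the amplitudes for which $\rho^*(a)=0$.
\end{prbm}

Let $\ell$ be a Lipschitz constant of $X$ and $g$ on $U_{\rho_0}$. By the Gr\"onwall inequality, free motions in this tube satisfy
\begin{equation}\label{eq:gronwall}
d(\varphi_t(x))\leq e^{\ell|t|}d(x).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. In statements about small $a$, they do not depend on $a$.

\subsection{Linearization Along the Orbit}

Let $\Phi(t,\tau):=D\varphi_{t-\tau}(\xs(\tau))$, and let $\Psi_\tau:=\Phi(\tau+T,\tau)$ be the monodromy matrix, which fixes $\dxs(\tau)$. The variational equation taken modulo $\dxs$ is the transverse linearization~\cite{banaszuk}
\begin{equation}\label{eq:ltv}
\frac{d\xi}{d\tau}=A(\tau)\xi+B(\tau)w,\qquad w=u-u_0 .
\end{equation}
The effect of shifting a small spike in time is described by the vector $h(\tau):=(DX\,g-Dg\,X)(\xs(\tau))$, because
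\begin{equation}\label{eq:h}
\frac{d}{d\tau}\Big[\Phi(0,\tau)\,g(\xs(\tau))\Big]=-\Phi(0,\tau)\,h(\tau).
\end{equation}

\begin{defn}\label{def:cyclic}
A vector $v\in\mathbb{R}^n$ is \emph{cyclic at $\tau$} if
\[
\mathrm{span}\{\dxs(\tau),\,v,\,\Psi_\tau v,\dots,\Psi_\tau^{n-2}v\}=\mathbb{R}^n .
\]
The orbit is \emph{timing controllable} if $\dxs(0)$ and the vectors $\Phi(0,\tau)h(\tau)$, $\tau\in\mathbb{R}$, span $\mathbb{R}^n$.
\end{defn}

Cyclicity is the Kalman rank condition for the linearized Poincar\'e map. It is unchanged if $\Psi_\tau$ is replaced by its inverse. Since
\begin{equation}\label{eq:shift}
\Phi(0,\tau+kT)=\Phi(0,\tau)\Psi_\tau^{-k}=\Psi_0^{-k}\Phi(0,\tau),
\end{equation}
cyclicity of $h(\tau)$ at one phase implies timing controllability.

\begin{rem}
Timing controllability also holds if~\eqref{eq:ltv} is controllable and has no Floquet multiplier equal to~$1$. Indeed, if it fails, then by~\eqref{eq:h} some nonzero solution of $\psi'=-\psi A$ has $\psi B$ constant. The solution $\psi(\cdot+T)-\psi$ annihilates $B$, so it vanishes by controllability. Hence $1$ is a multiplier.
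\end{rem}

\section{Optimal accuracy of spiking control}

\subsection{A lower bound for all firing rules}

Define
\[
\Delta(a):=\min_\tau d\big(S_a\xs(\tau)\big).
\]
We call the amplitude $a$ \emph{resonant} if $\Delta(a)=0$.

\begin{thm}\label{thm:lower}
For an unstable orbit and every $a>0$,
\[
\rho^*(a)\geq\min\Big\{\rho_0,\ \frac{\Delta(a)}{2+\ell a}\Big\}.
\]
In particular, $\rho^*(a)=0$ is possible only if $a$ is resonant.
\end{thm}
\begin{proof}
Let a rule have accuracy $\rho\leq\rho_0$. By instability, some solution starting in $U_\delta$ contains a spike. Whatever its sign, this gives a point $y$ with $y,S_ay\in U_\rho$. Choose $z\in\Gamma$ with $\|y-z\|<\rho$. Then
\[
\Delta(a)\leq d(S_ay)+\|S_ay-S_az\|<\rho+(1+\ell a)\rho .\qedhere
\]
\end{proof}

To evaluate $\Delta(a)$ for small $a$, put
\[
\beta(\tau):=\dist\big(g(\xs(\tau)),\,\mathbb{R}\dxs(\tau)\big),\qquad \beta:=\min_\tau\beta(\tau).
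\]
We call $\tau$ an \emph{equilibrium stop} if
\[
\dot q_\star(\tau)=0,\qquad \ddot q_\star(\tau)=\lambda\, b(q_\star(\tau))
\]
for some $\lambda$. At such a phase, the constant input $u_\star(\tau)-\lambda$ would hold the robot at rest. Since $\dxs\neq0$, we have $\lambda b\neq0$, so there are finitely many stops per period. If $b\neq0$ on $\Gamma$, the equilibrium stops are exactly the zeros of $\beta(\tau)$. At each of them define
\begin{align*}
\omega&:=\dddot{x}_\star-3\lambda^2\big(0;\,Db\,b\big),\\
\kappa(\tau)&:=\frac{\dist\big(\omega,\ \mathrm{span}\{\dxs,\ddot{x}_\star\}\big)}{24|\lambda|^3},
\end{align*}
and let $\kappa$ be the least of the numbers $\kappa(\tau)$.

\begin{claim}\label{cl:gap}
Let $b\neq0$ on $\Gamma$. As $a\to0$:
\begin{enumerate}
\item $d(S_{\pm a}\xs(\tau))=\beta(\tau)a+O(a^2)$ uniformly in $\tau$. Hence $\Delta(a)=\beta a+O(a^2)$.
\item For each equilibrium stop $\tau$ there are phases $\tau^\pm=\tau+O(a)$ with $d(S_{\pm a}\xs(\tau^\pm))\leq\kappa(\tau)a^3+O(a^4)$. If such a stop exists, then $\Delta(a)=\kappa a^3+O(a^4)$.
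\end{enumerate}
\end{claim}
\begin{proof}
The first part is the first-order expansion of the distance to a compact embedded curve. For the second, place the stop at $\tau=0$, let $m=\pm a$, and consider
\[
R(s,\sigma):=\xs(s+\sigma)-S_m\xs(s-\sigma).
\]
For $\sigma=O(a)$ and $s=O(a^2)$, Taylor's formula gives
\begin{align*}
\xs(s+\sigma)-\xs(s-\sigma)&=2\sigma\dxs+2\sigma s\,\ddot{x}_\star+\tfrac{\sigma^3}{3}\dddot{x}_\star+O(a^5),\\
b(q_\star(s-\sigma))&=b+\tfrac{\lambda\sigma^2}{2}Db\,b+O(a^3),
\end{align*}
where the coefficients are evaluated at the stop. There $g=\dxs/\lambda$, so
\begin{equation}\label{eq:R1}
R=(2\sigma-m/\lambda)\,\dxs+O(a^3).
\end{equation}
If, in addition, $\sigma=m/(2\lambda)+O(a^3)$, then
\begin{equation}\label{eq:R2}
R=\Big(2\sigma-\frac m\lambda\Big)\dxs+2\sigma s\,\ddot{x}_\star+\frac{m^3}{24\lambda^3}\,\omega+O(a^4).
\end{equation}
Within these ranges, $\sigma$ and $s$ can be chosen so that the first two terms cancel the orthogonal projection of the third on $\mathrm{span}\{\dxs,\ddot{x}_\star\}$. This gives the phases $\tau^\pm=s-\sigma$ and the upper bound on $\Delta(a)$.

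Conversely, take $m=a$ and a pair $(s,\sigma)$ with $\|R\|=\Delta(a)=O(a^3)$. The spike has length of exact order $a$ and $\Gamma$ is embedded, so we may take $|\sigma|$ of exact order $a$. From
\[
R=2\sigma\dxs(s)-a\,g(\xs(s))+O(a^2)
\]
we get $\beta(s)=O(a)$. Thus $s$ is close to an equilibrium stop, which we place at $0$. The position component of $R$ is $2\sigma\dot q_\star(s)+O(a^3)$, so $\dot q_\star(s)=O(a^2)$. Since $\ddot q_\star(0)\neq0$, it follows that $s=O(a^2)$. Now~\eqref{eq:R1} forces $\sigma=a/(2\lambda)+O(a^3)$, and~\eqref{eq:R2} gives $\|R\|\geq\kappa a^3-O(a^4)$.
\end{proof}

In particular, $\Delta(a)$ is never of exact order $a^2$.

\subsection{Matching upper bounds for small amplitudes}

We call a spike followed by its opposite a \emph{doublet}. As in pulse-width modulation, its net effect is controlled by its duration. The next claim shows that doublets can remove a small error completely, at the cost of the excursion caused by a single spike.

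\begin{claim}\label{cl:doublet}
Let $\tau_1<\dots<\tau_{n-1}$ be such that $\dxs(0)$ and the vectors $e_j:=\Phi(0,\tau_j)h(\tau_j)$ form a basis. There are $\gamma,c,C>0$ with the following property. Let $a\leq\gamma$ and $|\tau_j^\pm-\tau_j|\leq\gamma$. Then every $x_0$ with $d(x_0)\leq ca$ is brought onto $\Gamma$ by at most $n-1$ doublets, and for all $t$,
\begin{equation}\label{eq:exc}
d(x(t))\leq\max_{j,\pm}d\big(S_{\pm a}\xs(\tau_j^\pm)\big)+C\,d(x_0).
\end{equation}
\end{claim}
\begin{proof}
By~\eqref{eq:shift}, we may add a common multiple of $T$ to the phases and assume $\tau_1>0$. Let $3\gamma$ be smaller than $\tau_1$ and than all $\tau_{j+1}-\tau_j$. After a free motion of at most one period and a reset of the clock, we have $r:=\|x(0)-\xs(0)\|\leq Cd(x_0)$.

Let $z\in\mathbb{R}^{n-1}$ with $|z_j|\leq\gamma a$. If $z_j\neq0$ has sign $\pm$, fire $\pm a$ at time $\tau_j^\pm$ and $\mp a$ at time $\tau_j^\pm+|z_j|/a$. Let $m(t)\in\{0,\pm a\}$ be the sum of the amplitudes fired up to time $t$. In the spirit of the auxiliary variable of~\cite{eilers}, we remove the jumps by setting
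\[
y(t):=\varphi_{-t}\big(S_{-m(t)}x(t)\big).
\]
This function is continuous. Between spikes it satisfies
\begin{align*}
\dot y&=D\varphi_t(y)^{-1}\big[DS_m(p)^{-1}X(S_mp)-X(p)\big]_{p=\varphi_t(y)}\\
&=:m\,H(t,y,m).
\end{align*}
The bracket vanishes at $m=0$, so $H$ is smooth, and $H(t,\xs(0),0)=\Phi(0,t)h(t)$. The integral of $m(t)$ over the $j$th doublet is $z_j$. Hence $\|y(t)-x(0)\|\leq C\|z\|$, and the final value of $y$ is
\[
Y(z)=x(0)+\sum_jz_je_j+O\big((\gamma+r+\|z\|)\|z\|\big),
\]
with a constant independent of $a$ and of small $\gamma$. The map $Y$ is continuous, also across $z_j=0$, where the $j$th doublet disappears.

Put $\zeta=(z_0,z)$, and let $G$ be the invertible matrix with columns $-\dxs(0),e_1,\dots,e_{n-1}$. The equation $Y(z)=\xs(z_0)$ takes the form
\[
\zeta=G^{-1}\big(\xs(0)-x(0)\big)+O\big((\gamma+r+\|\zeta\|)\|\zeta\|\big).
\]
Choose first $\gamma$ and then $c$ small. The ball $\|\zeta\|\leq2\|G^{-1}\|r$ then lies in the region $|z_j|\leq\gamma a$, and the right-hand side maps it into itself. Brouwer's theorem gives a solution. For it, $x(t)=\xs(t+z_0)$ after the last doublet.

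Outside the doublets, $x(t)=\xs(t)+O(r)$. The $j$th doublet starts within $O(r)$ of $S_{\pm a}\xs(\tau_j^\pm)$ and lasts $O(r/a)$. By~\eqref{eq:gronwall}, during it
\[
d(x(t))\leq e^{Cr/a}\big(d(S_{\pm a}\xs(\tau_j^\pm))+Cr\big).
\]
Since $d(S_{\pm a}\xs(\tau_j^\pm))=O(a)$ and $r=O(a)$, this proves~\eqref{eq:exc}.
\end{proof}

\begin{thm}\label{thm:small}
Let the orbit be unstable, with $b\neq0$ on $\Gamma$.
\begin{enumerate}
\item Suppose that there is no equilibrium stop, that $X$ and $g$ are analytic near $\Gamma$, and that the orbit is timing controllable. Then $\beta>0$ and, as $a\to0$,
\[
\tfrac12\beta a-O(a^2)\leq\rho^*(a)\leq\beta a+o(a).
\]
\item Suppose that $h(\tau)$ is cyclic at an equilibrium stop $\tau$ with $\kappa(\tau)=\kappa$. Then, as $a\to0$,
\[
\tfrac12\kappa a^3-O(a^4)\leq\rho^*(a)\leq\kappa a^3+O(a^4).
\]
\end{enumerate}
\end{thm}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and Claim~\ref{cl:gap}. For the upper bounds, note that the last term of~\eqref{eq:exc} is arbitrarily small on a thin enough tube $U_\delta$. Thus $\rho^*(a)$ is at most the maximum in~\eqref{eq:exc}.

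In the first case, fix $\varepsilon>0$ and an open interval $I$ on which $\beta(\tau)<\beta+\varepsilon$. By analyticity, a covector annihilating $\Phi(0,\tau)h(\tau)$ on $I$ annihilates it for all $\tau$. Timing controllability therefore lets us choose the phases of Claim~\ref{cl:doublet} in $I$. With $\tau_j^\pm=\tau_j$, we obtain $\rho^*(a)\leq(\beta+\varepsilon)a+O(a^2)$ for all small $a$.

In the second case, the phases $\tau_j=\tau+jT$ satisfy the hypothesis of Claim~\ref{cl:doublet} by~\eqref{eq:shift}. Take $\tau_j^\pm=\tau^\pm+jT$, with $\tau^\pm$ from Claim~\ref{cl:gap}.
\end{proof}

\begin{rem}
If simultaneous spikes are allowed, the region of attraction can be made independent of $a$. Outside $U_\delta$, apply Claim~\ref{cl:doublet} to bursts of $\lfloor\gamma/a\rfloor$ spikes. A burst acts as one spike with amplitude in $(\gamma/2,\gamma]$, so all of $U_{c\gamma/2}$ is brought onto $\Gamma$.
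\end{rem}

The two spikes of a doublet may be arbitrarily close in time. The cubic order does not depend on this. It is also attained by a single neuron whose delay is linear in the measured error.

\begin{thm}\label{thm:once}
Let $0$ be an equilibrium stop at which $h(0)$ is cyclic. Let $\Sigma$ be a local section normal to $\Gamma$ at $\xs(-T/2)$, with coordinates $\xi$ centered at this point. There are a row vector $K$ and constants $c,C>0$ such that the following holds for all small $a$. If, after each crossing of $\Sigma$, one spike $+a$ is fired with the delay
\begin{equation}\label{eq:delay}
\frac T2-\frac a{2\lambda}+\frac{K\xi}{a},
\end{equation}
then every solution with $d(x(0))\leq ca$ satisfies
\[
d(x(t))\leq Ce^{-ct}d(x(0))+Ca^3,\qquad t\geq0 .
\]
\end{thm}
\begin{proof}
Let $P(\xi,s,a)$ be the next crossing of $\Sigma$ when the delay is $T/2-a/(2\lambda)+s$. This map is smooth near the origin. At $a=0$ it is the free Poincar\'e map, whose derivative at $\xi=0$ we denote by $\Lambda$. In particular, $P(0,s,0)=0$. Let $\Pi$ be the projection on $\Sigma$ along $\dxs(T/2)$. Then
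\[
\eta(s):=\partial_aP(0,s,0)=\Pi\,\Phi(T/2,s)\,g(\xs(s)).
\]
We have $\eta(0)=0$, because $g$ is tangent to $\Gamma$ at the stop. By~\eqref{eq:h}, $\eta'(0)=-\Pi\,\Phi(T/2,0)h(0)$. Cyclicity means that the pair $(\Lambda,\eta'(0))$ is controllable. Choose $K$ so that $\Lambda+\eta'(0)K$ has spectral radius less than $1$.

In the variable $\zeta=\xi/a$, the closed-loop return map is
\[
\Theta(\zeta,a)=a^{-1}P(a\zeta,K\zeta,a).
\]
It extends smoothly to $a=0$, with $\Theta(\zeta,0)=\Lambda\zeta+\eta(K\zeta)$. Hence, in a suitable norm, $\|\partial_\zeta\Theta\|\leq\mu<1$ on a fixed ball for all small $a$. By~\eqref{eq:R1}, the spike fired for $\xi=0$ lands within $O(a^3)$ of $\Gamma$, so $\Theta(0,a)=O(a^2)$. The ball is therefore invariant, and successive crossings satisfy
\[
\|\xi_{k+1}\|\leq\mu\|\xi_k\|+Ca^3 .
\]
By~\eqref{eq:gronwall}, the distance to $\Gamma$ between these crossings is $O(\|\xi_k\|)$ before the spike and $O(\|\xi_{k+1}\|)$ after it. The return times are close to $T$, which gives the estimate.
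\end{proof}

\subsection{Exact stabilization at resonant amplitudes}

We now fix an amplitude that need not be small, and prove a converse to the last assertion of Theorem~\ref{thm:lower}. The proof gains one dimension per spike, following Krener's argument for accessibility~\cite{krener}. The additional point is that the nominal motion never leaves $\Gamma$.

\begin{thm}\label{thm:exact}
Let $S_a\xs(\tau_1)=\xs(\tau_2)$, and suppose that
\[
h_a:=DS_a(\xs(\tau_1))^{-1}\,\dxs(\tau_2)
\]
is cyclic at $\tau_1$. Then there are $C,t_f>0$ and a firing rule on a neighborhood of $\Gamma$ that fires $n-1$ spikes, all equal to $+a$ and more than $T$ apart, such that
\begin{equation}\label{eq:deadbeat}
\begin{aligned}
d(x(t))&\leq C\,d(x(0))&&\text{for }t\geq0,\\
d(x(t))&=0&&\text{for }t\geq t_f .
\end{aligned}
\end{equation}
In particular, $\rho^*(a)=0$. The initial states that can be brought onto $\Gamma$ by fewer than $n-1$ spikes form a set of measure zero.
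\end{thm}
\begin{proof}
Write $x_i=\xs(\tau_i)$ and $\Psi=\Psi_{\tau_1}$. For waiting times $t_0,t_1,\dots$, define
\[
E_0:=\varphi_{t_0},\qquad E_{k+1}:=\varphi_{t_{k+1}}\circ S_a\circ E_k .
\]
Call the times \emph{nominal} if they exceed $T$, $t_0\in T\mathbb{Z}$, and $t_k\in\tau_1-\tau_2+T\mathbb{Z}$ for $k\geq1$. For nominal times, the motion from $x_1$ stays on $\Gamma$ and $E_k(x_1)=x_1$. Let $W_k$ be the range of the derivative of $E_k(x_1)$ with respect to $(t_0,\dots,t_k)$. It contains $X(x_1)$.

We construct nominal times with $\dim W_k=k+1$ by induction. The case $k=0$ is clear. Suppose that $\dim W_k=k+1<n$. By cyclicity, $\Psi^{-i}h_a\notin W_k$ for some $0\leq i\leq n-2$. Increasing $t_k$ by $iT$ replaces $W_k$ by $\Psi^iW_k$, so we may assume that $h_a\notin W_k$. Take any nominal $t_{k+1}$. The invertible matrix $L:=D\varphi_{t_{k+1}}(x_2)DS_a(x_1)$ satisfies
\[
Lh_a=D\varphi_{t_{k+1}}(x_2)X(x_2)=X(x_1)=\frac{\partial E_{k+1}(x_1)}{\partial t_{k+1}} .
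\]
Therefore $W_{k+1}=L(W_k+\mathbb{R}h_a)$ has dimension $k+2$.

For $k=n-1$, the implicit function theorem gives smooth functions $t_0(x),\dots,t_{n-1}(x)$, nominal at $x_1$, such that $E_{n-1}(x)=x_1$ for all $x$ near $x_1$. The firing rule first waits, for at most one period, until the state $x$ is within $Cd(x(0))$ of $x_1$. It then uses these waiting times. The initial point of each free arc depends smoothly on $x$ and lies on $\Gamma$ when $x=x_1$. Together with~\eqref{eq:gronwall}, this proves~\eqref{eq:deadbeat}.

Finally, a free motion cannot enter $\Gamma$ from outside. A state brought onto $\Gamma$ by $k$ spikes therefore has the form
\[
\varphi_{-t_0}\circ S_{\mp a}\circ\dots\circ\varphi_{-t_{k-1}}\circ S_{\mp a}(\xs(\tau)).
\]
For each of the $2^k$ choices of signs, this is a smooth function of $k+1$ parameters. Its image has measure zero if $k<n-1$.
\end{proof}

The estimate~\eqref{eq:deadbeat} implies exponential orbital stability with any rate. During the transient, the robot skips or repeats parts of the orbit. Afterwards it follows $\xs$, up to a time shift, without further spikes.

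\begin{rem}
The amplitude need not be tuned perfectly. The maneuver ends at $x_1$, so it can be repeated. Suppose that the true amplitude is $a'$ and that a disturbance bounded by $\varepsilon$ is added to~\eqref{eq:sys}. By Lipschitz dependence, each run then ends within $C(|a'-a|+\varepsilon)$ of $x_1$. If these errors are small, repetition gives $d(x(t))\leq C(d(x(0))+|a'-a|+\varepsilon)$ for all $t$.
\end{rem}

\subsection{Which case occurs}

Call $\xs$ an \emph{oscillation} if $q_\star(t)=\chi(\nu(t))$, where $\chi$ is a smooth embedded arc and $\nu$ goes from one end to the other and back once per period, with $\dot\nu\neq0$ between the ends. A point of the arc is \emph{singular} if $\chi'$ is parallel to $b$ there. For two degrees of freedom, the arcs without singular points are the regular virtual holonomic constraints of~\cite{maggiore}. Oscillations through singular points are constructed in~\cite{surov18,surov25}.

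\begin{claim}\label{cl:geom}
Let the orbit be unstable, with $b\neq0$ on $\Gamma$.
\begin{enumerate}
\item An oscillation has an equilibrium stop if and only if an end of its arc is singular. It has a resonant amplitude if and only if an interior point is singular.
\item If $\xs$ is an oscillation without singular points, or if the phase is a smooth function of $q$ as in~\cite{source}, then $\rho^*(a)\geq c\min\{a,1\}$ for all $a>0$.
\end{enumerate}
\end{claim}
\begin{proof}
The velocity of an oscillation vanishes only at the ends, where $\ddot q_\star=\ddot\nu\chi'\neq0$. A resonance consists of two passages through one configuration with velocities differing by $ab$. Each interior point is passed twice, with velocities differing by a nonzero multiple of $\chi'$. This proves the first part.

If $\tau=\pi(q)$, then $\dot q_\star\neq0$ and each configuration is passed once per period. So in both cases of the second part there is neither a stop nor a resonance. The function $\Delta$ is then continuous and positive for $a>0$. It satisfies $\Delta(a)/a\to\beta>0$ as $a\to0$, and $\Delta(a)\geq a\min\|b\|-2\max\|\dot q_\star\|$. Theorem~\ref{thm:lower} gives the bound.
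\end{proof}

\begin{rem}
For two degrees of freedom, a sign condition guarantees a resonance. Let $F^\perp$ be a continuous nonzero left annihilator of $F$. At the ends of the arc, $F^\perp M\chi'\,\ddot\nu=F^\perp N(q,0)$, and $\ddot\nu$ has opposite signs. If the unactuated force $F^\perp N(q,0)$ has the same nonzero sign at both ends, then $F^\perp M\chi'$ changes sign. Some interior point is then singular.
\end{rem}

We finally show that the cyclicity assumptions are generic. At an equilibrium stop, $h=\ddot{x}_\star/\lambda$. Its position component is $b\neq0$, so it is not parallel to $\dxs$. At a resonance, $h_a$ is parallel to $\dxs(\tau_1)$ only if the curves $S_a\Gamma$ and $\Gamma$ are tangent there. Neither vector depends on the values of $u_0$ off the orbit. The following argument is the monodromy assignment of~\cite{kabamba}.

\begin{claim}\label{cl:generic}
Let~\eqref{eq:ltv} be controllable on $[\tau,\tau+T]$, and let $v\notin\mathbb{R}\dxs(\tau)$. Among the nominal inputs $u_0$ with the given values on $\Gamma$, those for which $v$ is cyclic at $\tau$ form an open dense set in the $C^1$ topology near $\Gamma$.
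\end{claim}
\begin{proof}
Openness is clear. Controllability does not depend on the choice of $u_0$, and a nonzero vector is cyclic for a dense set of matrices. It therefore suffices to realize every small perturbation $\Lambda+Z$ of the monodromy matrix $\Lambda$ of~\eqref{eq:ltv} by a small change of $u_0$.

By controllability, there is a smooth row vector $k(t)$, compactly supported in $(\tau,\tau+T)$, such that $w=k(t)z$ steers $0$ to $z$ for every $z\in\mathbb{R}^{n-1}$. The input $w=k(t)Z\xi(\tau)$ gives $\xi(t)=Y(t)\xi(\tau)$ with $Y(\tau+T)=\Lambda+Z$. For small $Z$, all $Y(t)$ are invertible, and this input equals the feedback $w=kZY^{-1}\xi$. Extend it periodically and add it to $u_0$ near $\Gamma$.
\end{proof}

\section{EXAMPLES}

\subsection{Inertia wheel pendulum}

Let $\theta$ be the angle of an inertia wheel pendulum~\cite{spong} from the upward vertical. With a suitable linear combination $y$ of $\theta$ and the wheel angle, and a rescaled torque, its equations are
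\[
\ddot y=\sin\theta,\qquad \ddot\theta=k\sin\theta+u .
\]
We use the coordinates $q=(y,\theta)\in\mathbb{R}^2$, so that $b=(0,1)$. Fix $\vartheta\in(0,\pi/2)$ and take $u_0=-k\sin\theta-(\theta-\vartheta)$. The free motion preserves the amplitude $r$ given by $r^2=(\theta-\vartheta)^2+\dot\theta^2$. Over one period, $\dot y$ increases by
\[
\int_0^{2\pi}\sin(\vartheta+r\cos t)\,dt=2\pi\sin\vartheta\,J_0(r),
\]
where $J_0$ is the Bessel function. Let $j_0\approx2.405$ be its first positive zero, and set
\[
\theta_\star(t)=\vartheta+j_0\cos t,\qquad \dot y_\star(t)=\int_0^t\sin\theta_\star(s)\,ds .
\]
The function $\dot y_\star$ is odd and $2\pi$-periodic. Hence $y_\star$ is even and periodic, and $\xs$ is an oscillation.

On the section $\dot\theta=0$, $\theta>\vartheta$, with coordinates $(r,\dot y,y)$, the linearized Poincar\'e map is
\[
\Lambda=\begin{pmatrix}1&0&0\\ \alpha&1&0\\ \pi\alpha&2\pi&1\end{pmatrix},\qquad \alpha=2\pi\sin\vartheta\,J_0'(j_0)\neq0 .
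\]
The orbit is unstable, since an error in $\dot y$ alone makes $y$ drift. The matrix $\Lambda$ has a single Jordan block, and $r$ is a first integral. Therefore a vector $v$ is cyclic, at any phase, if and only if
\begin{equation}\label{eq:test}
(\theta_\star-\vartheta)\,v_\theta+\dot\theta_\star\,v_{\dot\theta}\neq0 .
\end{equation}
In particular, $h=(0,1;0,0)$ is cyclic at $0$. The optimal accuracy now depends on the center $\vartheta$ of the oscillation.

\emph{Linear case: $\vartheta<\pi-j_0$.} On $[0,\pi]$, the function $\sin\theta_\star$ has one zero, and it is positive at $0$ and negative at $\pi$. Since $\dot y_\star(0)=\dot y_\star(\pi)=0$, we get $\dot y_\star>0$ on $(0,\pi)$. No point is singular. Thus $\rho^*(a)\geq c\min\{a,1\}$ for all $a$, and the first part of Theorem~\ref{thm:small} applies.

\emph{Cubic case: $\vartheta=\pi-j_0$.} The pendulum turns back at $\theta=\pi$. This is the only equilibrium stop, and $\lambda=-j_0$. At this stop,
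\begin{gather*}
\dxs=(0,0;0,-j_0),\qquad \ddot{x}_\star=(0,-j_0;0,0),\\
\omega=(0,0;j_0,j_0).
\end{gather*}
Hence $\kappa=1/(24j_0^2)$. Theorem~\ref{thm:once} applies, and Theorem~\ref{thm:small} gives
\[
\frac{a^3}{48j_0^2}-O(a^4)\leq\rho^*(a)\leq\frac{a^3}{24j_0^2}+O(a^4).
\]

\emph{Exact case: $\pi-j_0<\vartheta<\pi/2$.} Now $\sin\theta_\star(0)<0$, so $\dot y_\star(t)<0$ for small $t>0$. On the other hand, $J_0(j_0)=0$ and $j_0<\pi$ imply
\[
\dot y_\star(\pi/2)=\cos\vartheta\int_0^{\pi/2}\sin(j_0\cos t)\,dt>0 .
\]
So $\dot y_\star(\tau_1)=0$ for some $\tau_1\in(0,\pi/2)$. A spike of amplitude $a=2j_0\sin\tau_1$ maps $\xs(\tau_1)$ to $\xs(-\tau_1)$. Since $DS_a$ is the identity, $h_a=\dxs(-\tau_1)$. For this vector, the left-hand side of~\eqref{eq:test} at $\tau_1$ equals $j_0^2\sin2\tau_1\neq0$. By Theorem~\ref{thm:exact}, three identical spikes stabilize the orbit exactly.

\subsection{Exact stabilization without an analog input}

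Consider the system
\[
\ddot q_1=-q_1+u,\qquad \ddot q_2=q_2+(q_1-1)u,
\]
with $u_0\equiv0$ and the orbit $q_\star=(\sqrt2\cos t,\,0)$. The transverse multipliers are $1$ and $e^{\pm2\pi}$, so the orbit is exponentially unstable. A spike of amplitude $2$ maps $\xs(\pi/4)=(1,0;-1,0)$ to $\xs(-\pi/4)$, and $h_a=(1,0;-1,-2)$.

The left eigenvectors for the three multipliers are the differentials of $q_1^2+\dot q_1^2$ and $q_2\pm\dot q_2$. Their values on $h_a$ are $4$ and $\mp2$, so $h_a$ is cyclic. Thus $\rho^*(2)=0$, and the entire input consists of three equal spikes. There is no equilibrium stop, so $\rho^*(a)\geq ca$ for small $a$. Smaller spikes can therefore give a worse accuracy than larger ones.

\subsection{Comparison with the greedy rule}

Definition~\ref{def:acc} applies, with $d=|\xi|$, to the hybrid linear model of~\cite[Theorem~1]{source}. Consider its scalar instance
\[
A=L/2,\qquad B(\tau)=e^{L(1-\cos\tau)},\qquad L\geq1,
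\]
for which $\Delta(a)=a$. A doublet on $[0,\eta]$ is equivalent to changing $\xi(0)$ by
\[
\pm a\big(1-e^{-L\eta/2}B(\eta)\big)=\pm aL\eta/2+O(\eta^2).
\]
It can cancel any small error, with an excursion that tends to $a$ as the error tends to zero. Hence $\rho^*(a)\leq a$.

For every quadratic Lyapunov function, the greedy rule fires only when $|\xi|\geq aB(\tau)/2$. The free solution $\xi=\frac a2e^{L(\tau-1)/2}$ is arbitrarily small in the distant past. It stays below this threshold for all $\tau\leq\pi$. This is clear for $\tau<0$, and on $[0,\pi]$ it follows from
\[
1-\cos\tau\geq2\tau^2/\pi^2>(\tau-1)/2 .
\]
At $\tau=3$ the solution equals $ae^L/2$. So every tuning of the greedy rule is worse than the optimum by a factor of at least $e^L/2$.

The same model shows that the factor of two between our bounds cannot be removed for periodic linear systems. If a rule has accuracy $\rho<a$, it can fire only where $B<2$, hence only where $\cos\tau>0$. After the last spike in such a window, the state grows freely for a time of at least $\pi$. Thus $a\leq\rho(1+e^{-L\pi/2})$, and $\rho^*(a)/\Delta(a)\to1$ as $L\to\infty$. If $B\equiv1$ instead, firing at a threshold slightly above $a/2$ shows that $\rho^*(a)=\Delta(a)/2$.

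\section{CONCLUSIONS}

The accuracy of fixed-amplitude spiking control near an unstable orbit is limited by the distance between the orbit and its image under a spike. When the phase depends only on the configuration and the input vector does not vanish, no firing rule improves on the order $a$ of~\cite{source}. The constant of the greedy rule, however, can be arbitrarily far from optimal. Under a Kalman rank condition, an equilibrium stop improves the accuracy to $O(a^3)$, and a resonant amplitude allows exact stabilization with $n-1$ spikes.

The constructions are local, and they assume ideal impulses and exact state measurements. The upper constants in Theorem~\ref{thm:small} also require arbitrarily short intervals between spikes, which Theorems~\ref{thm:once} and~\ref{thm:exact} do not. The exact constant for a given robot, and its dependence on a refractory period, remain open.

\end{document}
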